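\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\hta}{\widehat{\theta}}
\newcommand{\tta}{\widetilde{\theta}}
\newcommand{\hr}{\widehat{r}}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theom}{Theorem}

\begin{document}

\title{The Empty Bins of a Kernel Density Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a histogram, the plug-in effective degrees of freedom (EDoF) of Guglielmini, Volobouev and Trindade falls short of its oracle value by the number of empty bins. We show that every kernel density estimate has empty bins in an exact sense. To any non-negative kernel and any distribution there corresponds a unique measure of bin probabilities, whose expected number of empty bins equals the mean shortfall at every sample size. The bias of the plug-in EDoF is therefore never positive. Each sample also has non-negative occupancy numbers that satisfy the classical identities of species sampling. We use this structure to estimate the oracle EDoF optimally. If the kernel is at most $k$ times the smoothed density, then a sample size of order $k\log^2(1/\epsilon)/\log k+\epsilon^{-2}$ gives error $\epsilon k$. This is sufficient for every kernel, and necessary for every non-uniform convolution kernel, for which the plug-in requires at least order $k/\epsilon$. We also find the exact order of the bias when density and kernel are Gaussian.
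\end{abstract}

\section{Introduction}
A measure of model complexity is of use only if it can be estimated from the data. For kernel density estimation (KDE), \citet{gvt2024} define an oracle \emph{effective degrees of freedom} (EDoF), $\nu$, from the trace of the squared kernel sensitivity matrix, and estimate it by a plug-in, $\hnu$. Two of their findings motivate this paper. For a histogram, $1+\nu$ counts the bins of positive probability and $1+\hnu$ counts the occupied ones. For smooth kernels, their simulations show that $\hnu$ is biased downwards. We ask whether the first finding explains the second. Does a KDE have empty bins, and if so, can they be counted?

Let $x_1,\ldots,x_n$ be independent copies of a random element $X$ with arbitrary distribution $F$. Let $K(x,y)$, $y\in\R^d$, be a known measurable kernel, which need not be of convolution type. We assume only two properties.
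\begin{itemize}
\item[K1:] {\it Unit mass}. Each function $K(x,\cdot)$ integrates to one.
\item[K2:] {\it Sign}. $K$ takes no negative values.
\end{itemize}
At a given point $y$, write $W=K(X,y)$ and $W_i=K(x_i,y)$. The KDE is the average of the $W_i$, and its mean is the smoothed density $f_K(y)=\E W$. With the convention $0/0=0$, put
\begin{equation}\label{eq:r}
r(y)=\frac{\E W^2}{\E W},\qquad \hr_n(y)=\frac{\sum_{i=1}^nW_i^2}{\sum_{i=1}^nW_i}.
\end{equation}
We take as definitions the integral formulas of \citet[\S\S2--3]{gvt2024},
\begin{equation}\label{eq:theta}
\theta=1+\nu=\int r(y)\,dy,\qquad \hta_n=1+\hnu=\int\hr_n(y)\,dy,
\end{equation}
and we set $\theta_n=\E\hta_n$ and $\hta_0=0$. The oracle value may be infinite, whereas $\hta_1=1$ and $\hta_n\le n$.

The quantity $\nu$ is also the $\chi^2$-mutual information of the channel $K$. It equals $n$ times the expected $\chi^2$-divergence of the KDE from $f_K$ \citep{goldfeld2020}. As to its estimation, \citet{gvt2024} prove that $\hnu$ is asymptotically normal for a fixed kernel, if its influence function has finite variance. We know of no finite sample or optimality theory for general kernels. At a single $y$, the ratio $\hr_n(y)$ is a self-normalized importance sampling estimate, whose bias is of order $1/n$ under moment conditions \citep{deligiannidis2024}.

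Much more is known about histograms, where the task is to estimate a number of species. The classical tools are due to \citet{good1953}, \citet{hurlbert1971}, \citet{burnham1979} and \citet{chao1984}; see \citet{gnedin2007} for the occupancy theory and \citet{orlitsky2016} for prediction. When all non-zero bin probabilities are at least $1/k$, \citet{valiant2011} showed that order $k/\log k$ observations suffice. \citet{wu2019} then found the optimal sample size for error $\epsilon k$, namely $k\log^2(1/\epsilon)/\log k$. Related methods estimate the $\chi^2$-divergence between discrete distributions \citep{han2016}. All of this work rests on counts of repeated observations. With a smooth kernel there are no such counts, and adding an observation can even decrease $\hnu$.

We show that the counts have exact analogues nonetheless. Section~\ref{sec:oracle} constructs an \emph{equivalent histogram} for every pair $(K,F)$. Section~\ref{sec:empirical} constructs its occupancy numbers from the sample and gives a universal variance bound for $\hnu$. Section~\ref{sec:species} draws the consequences familiar from species sampling. In Section~\ref{sec:optimal} we determine the optimal sample size for estimating $\nu$, and Section~\ref{sec:gauss} treats the Gaussian case. Proofs are collected in the Appendix.

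\section{The Equivalent Histogram: Oracle Version}\label{sec:oracle}
A histogram with bin probabilities $p_j$ has on average $\sum_j\{1-(1-p_j)^n\}$ occupied bins. We seek an expression of this form for $\theta_n$, in which the sum may become an integral.

Fix $y$ with $0<f_K(y)<\infty$. For $s>0$ define
\begin{equation}\label{eq:L}
L(s)=\E e^{-sW},\qquad \kappa(s)=-\frac{L''(s)}{L'(s)}=\frac{\E W^2e^{-sW}}{\E We^{-sW}}.
\end{equation}
Write the reciprocal of the denominator of $\hr_n$ as $\int_0^\infty\exp(-s\sum_iW_i)\,ds$, a standard device for ratios of this kind \citep{fuchs2002}. Taking expectations gives
\begin{equation}\label{eq:laplace}
\E\hr_n(y)=n\int_0^\infty L''(s)L(s)^{n-1}ds .
\end{equation}
The idea is to regard $p=1-L(s)$ as a bin probability. As $s$ runs over $(0,\infty)$, $p$ increases strictly from $0$ to $p_y=P(W>0)$. Set
\[
M_y(p)=\kappa(s)\quad\text{if }p=1-L(s),\qquad M_y(p)=0\quad\text{if }p_y\le p\le1.
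\]
Then \eqref{eq:laplace} becomes
\begin{equation}\label{eq:My}
\E\hr_n(y)=\int_0^1M_y(p)\,n(1-p)^{n-1}dp .
\end{equation}
Now $\kappa(s)$ is the mean of $W$ under the law tilted by $We^{-sW}$, and $-\kappa'(s)$ is the corresponding variance. So $M_y$ is non-increasing, and its integral over $y$ can serve as the number of bins with probability above $p$.

\begin{theom}[Equivalent histogram]\label{the:hist}
For every kernel satisfying K1 and K2, and every $F$, there is a unique non-negative Borel measure $\Lambda$ on $(0,1]$ such that
\begin{equation}\label{eq:hist}
1+\E\hnu=\int\{1-(1-p)^n\}\,\Lambda(dp)\qquad\text{for all }n\ge1.
\end{equation}
It is given by $\Lambda((p,1])=\int M_y(p)\,dy$, and it satisfies
\[
\int p\,\Lambda(dp)=1,\qquad \Lambda((0,1])=1+\nu .
\]
\end{theom}
\begin{proof}
See Appendix~\ref{app:hist}.
\end{proof}

Thus the bin probabilities add up to one, and the number of bins is $1+\nu$. Subtraction gives
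\begin{equation}\label{eq:bias}
\nu-\E\hnu=\int(1-p)^n\Lambda(dp),
\end{equation}
which is the expected number of empty bins. Unless $\nu=0$, the bias is strictly negative at every sample size. Moreover $\E\hnu$ increases to $\nu$ as $n\to\infty$, and when $\nu<\infty$ the shortfall \eqref{eq:bias} is a completely monotone sequence.

\section{The Equivalent Histogram: Empirical Version}\label{sec:empirical}
We next define, from the sample alone, the number of bins that hold exactly $j$ observations. At each $y$, draw the observations one at a time without replacement, with probabilities proportional to the $W_i$. Those of weight zero come last. Let $W_{(j)}$ be the weight of the $j$th draw, and let $\E^*$ denote expectation over such auxiliary randomness with the data held fixed. Define
\begin{equation}\label{eq:phi}
U_j=\int\E^*W_{(j)}\,dy,\qquad \varphi_j=U_j-U_{j+1},\qquad j=1,\ldots,n,
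\end{equation}
where $U_{n+1}=0$. We call the $\varphi_j$ the \emph{occupancy numbers} of the KDE. They need not be integers.

\begin{theom}[Occupancy numbers]\label{the:occ}
Assume K1 and K2.
\begin{itemize}
\item[(i)] For every sample, $\varphi_j\ge0$, $\sum_j\varphi_j=1+\hnu$, and $\sum_jj\varphi_j=n$.
\item[(ii)] For every sample and $1\le m\le n$, the average of $\hta_m$ over all subsamples of size $m$ is
\begin{equation}\label{eq:rarefaction}
\bar\theta_m=\sum_{j=1}^n\varphi_j\left\{1-\binom{n-j}{m}\Big/\binom nm\right\}.
\end{equation}
\item[(iii)] For $1\le j\le n$, $\ \E\varphi_j=\binom nj\int p^j(1-p)^{n-j}\Lambda(dp)$.
\end{itemize}
\end{theom}
\begin{proof}
See Appendix~\ref{app:occ}.
\end{proof}

The same construction shows that $\hnu$ fluctuates no more than a Poisson count does, up to a constant factor. No moment condition is involved, and the bandwidth may depend on $n$ in any way.

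\begin{theom}[Universal variance bound]\label{the:var}
Under K1 and K2, deleting one observation changes $\hnu$ by at most one. For every $F$ and $n$,
\[
\V(\hnu)\le2(1+\E\hnu).
\]
\end{theom}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\section{Connections With Species Sampling}\label{sec:species}
We first check the definitions on an actual histogram. Let bin $a$ have width $h_a$, probability $p_a>0$ and count $n_a$. For $y$ in this bin, $W$ takes only the values $0$ and $1/h_a$, so $\kappa\equiv1/h_a$. Hence $\Lambda$ has a unit mass at each $p_a$. Also $W_{(j)}=1/h_a$ if $j\le n_a$, and $W_{(j)}=0$ otherwise. Hence $\varphi_j$ is the number of bins with count $j$. The same calculation for the box kernel of width $h$ shows that $\Lambda$ is the image of $dy/h$ on $\{f_K>0\}$ under the map $y\mapsto hf_K(y)$.

For a general kernel, \eqref{eq:rarefaction} is the rarefaction formula of \citet{hurlbert1971}. The case $m=n-1$ gives the number of singletons in a computable form, $\varphi_1=n(\hta_n-\bar\theta_{n-1})$. The jackknifed EDoF is therefore $\hnu+(n-1)\varphi_1/n$, as in \citet{burnham1979}. Part (iii) of Theorem~\ref{the:occ} gives $\theta_n-\theta_{n-1}=\E\varphi_1/n$, the identity behind the estimator of \citet{good1953}. Applying the Cauchy--Schwarz inequality to \eqref{eq:bias} gives the bound of \citet{chao1984}: for $n\ge2$ and $\nu>0$,
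\[
\nu\ \ge\ \E\hnu+\frac{n-1}{n}\,\frac{(\E\varphi_1)^2}{2\,\E\varphi_2}.
\]

There is one important difference. If $W$ is not constant on the event $\{W>0\}$, then $\kappa$ is strictly decreasing. When this happens on a set of $y$ of positive measure, $\Lambda$ has mass arbitrarily close to zero, even if $F$ consists of two equal atoms. So the equivalent histogram of a smooth kernel typically has no smallest bin, and the assumption made by \citet{valiant2011} and \citet{wu2019} fails for it.

\section{Counting the Empty Bins: Optimal Estimation}\label{sec:optimal}
Some restriction on $F$ is needed, as it is for histograms. For an integer $k\ge2$, define
\begin{equation}\label{eq:class}
\mY_k=\{y:K(X,y)\le kf_K(y)\text{ almost surely}\},\qquad \zeta_k(F)=\int_{\R^d\setminus\mY_k}r(y)\,dy,
\end{equation}
and let $\mF_k=\{F:\zeta_k(F)=0\}$. Since $r\le kf_K$ on $\mY_k$, we have $\theta\le k+\zeta_k(F)$.

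For a histogram, $F\in\mF_k$ says exactly that all non-zero bin probabilities are at least $1/k$. For any kernel, $\mF_k$ contains the discrete distributions whose atoms have mass at least $1/k$. For a doubly stochastic kernel on the unit cube with $K\le A/h^d$, it contains all densities bounded below by $a$, once $k\ge A/(ah^d)$. Our upper bound also covers distributions outside $\mF_k$, through the remainder $\zeta_k(F)$. This remainder tends to zero as $k\to\infty$ whenever $K$ is bounded and $\nu<\infty$.

The substitute for a smallest bin probability is the following lemma. It says that bins much smaller than $1/k$ are distributed smoothly enough for their number to be extrapolated. Write $G_y(u)=M_y(1-e^{-u})$, so that \eqref{eq:My} reads
\begin{equation}\label{eq:G}
\E\hr_m(y)=\int_0^\infty G_y(u)\,me^{-mu}du,\qquad 0\le G_y\le r(y).
\end{equation}

\begin{lemma}\label{lem:taylor}
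Let $y\in\mY_k$ with $0<f_K(y)<\infty$, and let $J\ge1$. There is a polynomial $\Pi_y$ of degree less than $J$, with $\Pi_y(0)=r(y)$, such that
\[
|G_y(u)-\Pi_y(u)|\le2r(y)(80ku)^J\qquad\text{for all }u>0.
\]
\end{lemma}

The plug-in averages $G_y$ over a window of width about $1/n$. By combining different sample sizes we can make the window narrower.

\begin{lemma}\label{lem:window}
Let $N,J\ge1$ be integers and $D=N(J+2)$. There is an explicit probability density $q(v)=\sum_{j=1}^Dq_je^{-jv}$ on $(0,\infty)$ with
\[
\sum_{j=1}^D|q_j|\le9^D,\qquad \int_0^\infty v^Jq(v)\,dv\le\left(\frac{32}{N^2}\right)^J .
\]
\end{lemma}
\begin{proof}[Proofs]
See Appendices~\ref{app:taylor} and~\ref{app:window}.
\end{proof}

It remains to cancel the non-constant terms of $\Pi_y$, which we do with the weights of the generalized jackknife \citep{schucany1971}. For $n\le k\log k$ our estimator of $\theta$ is
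\begin{equation}\label{eq:est1}
\tta=\sum_{i=1}^J\sum_{j=1}^D\alpha_i\,\frac{q_j}{j}\,\hta_{ijb},\qquad
\alpha_i=(-1)^{J-i}\binom Ji\frac{i^J}{J!},\qquad b=\left\lfloor\frac n{JD}\right\rfloor .
\end{equation}
Here $\hta_{ijb}$ is computed from the first $i\cdot j\cdot b$ observations, and $J$ and $N$ are specified in Appendix~\ref{app:upper}. The estimator is a linear combination of plug-in values, with coefficients that do not depend on the kernel.

For $n>k\log k$ the function $f_K$ can be estimated to within a constant factor, and rejection sampling becomes available. Let $m=\lfloor n/2\rfloor$, and let $B(y)$ be $2k$ times the KDE of the last $m$ observations. For $i\le m$ put $V_i=\min(W_i,B)$, and accept the indices independently with probabilities $V_i/B$ (none if $B=0$). Let $\Psi(y)$ be the $\E^*$-expectation of the mean of the accepted $V_i$, an empty mean being zero. The estimator is
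\begin{equation}\label{eq:est2}
\tta=\int\Psi(y)\,dy,\qquad \Psi=\sum_{i=1}^m\frac{V_i^2}{B}\int_0^1\prod_{j\le m,\,j\ne i}\left(1-\frac{tV_j}{B}\right)dt .
\end{equation}

\begin{theom}[Upper bound]\label{the:upper}
For each $\delta\in(0,1]$ there are $c,C>0$, depending only on $\delta$, with the following property. For every kernel satisfying K1 and K2 and all $n,k\ge2$, there is an estimator $\tta$ such that, for every $F$ with $\nu<\infty$,
\[
\E|\tta-\theta|\le Ck\left\{\exp\left(-c\sqrt{\frac{n\log k}{k}}\right)+\frac1{\sqrt n}\right\}+Ck^\delta\zeta_k(F).
\]
\end{theom}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Call a convolution kernel $K(x,y)=g(y-x)$ on $\R^d$ \emph{non-uniform} if the density $g$ is not almost everywhere constant on $\{g>0\}$. The Gaussian, Epanechnikov, biweight, triangular and Laplace kernels are examples. For each such kernel, both terms in braces are necessary, and the plug-in does not attain them.

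\begin{theom}[Lower bounds]\label{the:lower}
For every non-uniform convolution kernel there are $c,C>0$ such that, for all $k\ge4$ and $n\ge2$,
\begin{align}
\inf_{\tta}\sup_{F\in\mF_k}\E|\tta-\theta|&\ge ck\left\{\exp\left(-C\sqrt{\frac{n\log k}{k}}\right)+\frac1{\sqrt n}\right\},\label{eq:lower}\\
\sup_{F\in\mF_k}(\nu-\E\hnu)&\ge ck\min\left(1,\frac kn\right).\label{eq:lowerplug}
\end{align}
The infimum is over all estimators.
\end{theom}
\begin{proof}
See Appendix~\ref{app:lower}. The exponential term is obtained by reduction to the lower bound of \citet{wu2019}.
\end{proof}

Solving Theorems~\ref{the:upper} and~\ref{the:lower} for $n$ gives the main statistical conclusion. Fix a non-uniform convolution kernel, and let $\epsilon$ be below a constant that depends only on that kernel. The least sample size that achieves mean absolute error $\epsilon k$ throughout $\mF_k$ is then of exact order
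\begin{equation}\label{eq:complexity}
\frac{k}{\log k}\log^2\frac1\epsilon+\frac1{\epsilon^2}.
\end{equation}
The plug-in needs at least order $k/\epsilon$. By rescaling, the constants do not depend on the bandwidth.

\begin{remark}
For a histogram the plug-in needs only order $k\log(1/\epsilon)$ observations \citep{wu2019}, so there is much more to gain with a smooth kernel. Consider the usual bandwidth $h\asymp n^{-1/(d+4)}$ and $k\asymp h^{-d}$. The optimal error is then of order $k/\sqrt n$, while the worst-case bias of the plug-in is at least of order $k^2/n$. The latter is larger by a power of $n$ as soon as $d\ge5$.
\end{remark}

\section{Explicit Rates: Gaussian Density and Kernel}\label{sec:gauss}
For a particular $F$, the number of empty bins can be read off from a single random variable. Given $X$, let $Y$ have density $K(X,\cdot)$, and put $Z=K(X,Y)/f_K(Y)$. Then $\E Z=\theta$.

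\begin{theom}\label{the:gauss}
There is an absolute constant $c>0$ such that, under K1 and K2 and whenever $\nu<\infty$,
\begin{equation}\label{eq:Z}
c\,\E[Z\,I(Z>8n)]\le\nu-\E\hnu\le\E[Z\min(1,Z/n)].
\end{equation}
In particular, let $F=N(0,\sigma^2)$ and let $K$ be the Gaussian kernel with fixed bandwidth $h<\sqrt3\,\sigma$. Then, as $n\to\infty$,
\[
\nu-\E\hnu\asymp\frac{n^{-\gamma}}{\sqrt{\log n}},\qquad\gamma=\sqrt{1+\frac{h^2}{\sigma^2}}-1 .
\]
\end{theom}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

The convergence is very slow at realistic bandwidths: $h=\sigma/4$ gives $\gamma\approx0.03$. If the bandwidth shrinks like $n^{-1/5}$, almost all of the bins stay empty. Indeed $\nu=\sigma^2/h^2\asymp n^{2/5}$ \citep[\S7]{gvt2024}. On the other hand $\hr_n\le\max_iW_i$ shows that $\hnu$ is at most the sample range divided by $\sqrt{2\pi}\,h$, so that $\E\hnu=O(n^{1/5}\sqrt{\log n})$.

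\section{Discussion}
The histogram turns out to be the general case for the mean behavior of the plug-in EDoF. Every non-negative kernel has a measure of bins, every sample has occupancy numbers, and the two are related as in multinomial sampling. This accounts for the negative bias observed by \citet{gvt2024}, who tentatively attributed it to the limited degree of the empirical orthogonal polynomials. By \eqref{eq:bias}, the bias is present whenever $\nu>0$, even if the sensitivity matrix has finite rank.

The same structure gives the optimal sample size \eqref{eq:complexity}. Its first term is the one known for histograms. Passing to an arbitrary kernel costs at most the parametric term $\epsilon^{-2}$, although the bins can now be arbitrarily small.

These results have limitations. The equivalence concerns expectations, and does not say that $\hnu$ has the distribution of a bin count. The least favorable distributions in Theorem~\ref{the:lower} are discrete, and smoothness assumptions on the density may allow faster rates. The constants in the exponents of Theorems~\ref{the:upper} and~\ref{the:lower} do not match. Finally, our tuning of \eqref{eq:est1} is chosen for ease of proof and is far too conservative for practice, and we have not studied the estimators numerically.

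\appendix
\section{Appendix}
Since $\int f_K=1$, we have $f_K<\infty$ almost everywhere. Where $f_K(y)=0$, the variable $W$ vanishes almost surely and we put $M_y=0$. Pointwise arguments below therefore concern $y$ with $0<f_K(y)<\infty$. Multiplying $W$ by a positive constant multiplies $r$, $\hr_n$, $M_y$ and $G_y$ by that constant, so we may normalize $\E W=1$ when convenient.

We use the Efron--Stein inequality in the following form \citep[Theorem~3.1]{blm2013}. If $T$ is a square-integrable function of independent variables, and $T^{(-i)}$ is any square-integrable function of all but the $i$th, then $\V(T)\le\sum_i\E(T-T^{(-i)})^2$.

\subsection{Proof of Theorem \ref{the:hist}}\label{app:hist}
Equations \eqref{eq:laplace} and \eqref{eq:My} hold by Tonelli's theorem and a change of variables. The function $M_y$ is non-increasing and right-continuous, and $M_y(1)=0$. Monotone convergence in \eqref{eq:L} gives $M_y(0+)=r(y)$. Also $M_y(p)$ is jointly measurable, because $L$ and $\kappa$ are measurable in $y$ and continuous in $s$, and $L$ is strictly monotone in $s$.

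Put $M(p)=\int M_y(p)\,dy$. Integrating \eqref{eq:My} over $y$ gives
\[
\theta_n=\int_0^1M(p)\,n(1-p)^{n-1}dp .
\]
For $n=1$ this says $\int_0^1M=1$, so the non-increasing function $M$ is finite on $(0,1]$. By monotone convergence it is right-continuous, with $M(0+)=\theta$ and $M(1)=0$. Hence $M(p)=\Lambda((p,1])$ for a measure $\Lambda$ of total mass $\theta$. Tonelli's theorem turns the last display into \eqref{eq:hist}, and the case $n=1$ is $\int p\,\Lambda(dp)=1$.

For uniqueness, \eqref{eq:hist} implies $\theta_{n+1}-\theta_n=\int(1-p)^np\,\Lambda(dp)$ for all $n\ge0$. These moments determine the probability measure $p\,\Lambda(dp)$, and hence $\Lambda$. \qed

\subsection{Proof of Theorem \ref{the:occ}}\label{app:occ}
(i) Fix $y$ and condition on the first $j-1$ draws. Let $R$ be the total weight that remains. Suppose the next two draws form the pair $\{a,b\}$, where $W_a\ge W_b>0$. The orders $(a,b)$ and $(b,a)$ have probabilities
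\[
\frac{W_aW_b}{R(R-W_a)}\ \ge\ \frac{W_aW_b}{R(R-W_b)} .
\]
If one of the two weights is zero, then $W_{(j+1)}=0$. Hence $\E^*W_{(j)}\ge\E^*W_{(j+1)}$, and $\varphi_j\ge0$. Since $\E^*W_{(1)}=\hr_n$, we get $\sum_j\varphi_j=U_1=\hta_n$. Finally $\sum_jj\varphi_j=\sum_jU_j=\sum_i\int W_i\,dy=n$.

(ii) The order of the draws can be generated by ranking $E_i/W_i$, where the $E_i$ are independent standard exponential variables \citep{gordon1983}. In any subset $I$ of positive total weight, the index $i$ then comes first with probability $W_i/\sum_{l\in I}W_l$. The ratio \eqref{eq:r} for the subsample $I$ is therefore the expected weight of the first member of $I$ to be drawn. This is also true if all weights in $I$ vanish.

Now choose $I$ uniformly among the subsets of size $m$. It misses the first $j$ draws with probability $a_j=\binom{n-j}m/\binom nm$, whatever their order. Hence
\begin{equation}\label{eq:triangular}
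\bar\theta_m=\sum_{j=1}^n(a_{j-1}-a_j)U_j=\sum_{j=1}^n(1-a_j)\varphi_j .
\end{equation}

(iii) The coefficient $a_{j-1}-a_j=\binom{n-j}{m-1}/\binom nm$ is non-zero exactly when $j\le n-m+1$. So the system \eqref{eq:triangular}, for $m=1,\ldots,n$, is invertible, and the $\E\varphi_j$ are determined by the values $\E\bar\theta_m=\theta_m$. Since $\binom nja_j=\binom{n-m}j$,
\[
\sum_{j=1}^n(1-a_j)\binom njp^j(1-p)^{n-j}=1-(1-p)^m .
\]
Integrating against $\Lambda$ shows that the stated values solve the system. \qed

\subsection{Proof of Theorem \ref{the:var}}\label{app:var}
Let $R=\sum_lW_l$, and let the superscript $(-i)$ denote deletion of $x_i$. Where $R>0$,
\[
\hr_n-\hr^{(-i)}=\frac{W_i}{R}\left(W_i-\hr^{(-i)}\right).
\]
Thus $\hta_n-\hta^{(-i)}=A_i-A_i'$, where $A_i=\int W_i^2/R\,dy$ and $A_i'=\int W_i\hr^{(-i)}/R\,dy$. Both $W_i$ and $\hr^{(-i)}$ are at most $R$, so K1 gives $0\le A_i,A_i'\le1$. This proves the first claim, and shows that $(A_i-A_i')^2\le A_i+A_i'$.

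Clearly $\sum_iA_i=U_1$, and conditioning on the first draw gives $\sum_iA_i'=U_2$. By Theorem~\ref{the:occ}(i), $U_2\le U_1=\hta_n$. The Efron--Stein inequality now yields $\V(\hta_n)\le2\theta_n$. \qed

\subsection{Proof of Lemma \ref{lem:taylor}}\label{app:taylor}
Normalize so that $\E W=1$ and $0\le W\le k$, and write $r=r(y)=\E W^2$. The function $L$ is entire. For complex $s$ with $|s|\le1/(10k)$ we have $|e^{-sW}-1|\le0.11$, and so
\[
|L(s)-1|\le0.11,\qquad|L'(s)+1|\le0.11,\qquad|L''(s)|\le1.11\,r .
\]
On this disc, $\kappa$ is therefore analytic with $|\kappa|\le2r$. The function $u(s)=-\log L(s)$ is also analytic there, with $|u'(s)-1|\le0.22/0.89<1/4$. In particular $|u(s)-s|\le|s|/4$.

By Rouch\'e's theorem, $u(s)$ takes each value of modulus less than $3/(40k)$ exactly once in the disc. Positive values are taken at positive $s$, by the intermediate value theorem. Hence $G_y=\kappa\circ u^{-1}$ extends analytically to $|u|<3/(40k)$, is bounded there by $2r$, and equals $r$ at the origin. By Cauchy's estimate its Taylor coefficients satisfy $|g_l|\le2r(20k)^l$.

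Let $\Pi_y(u)=\sum_{l<J}g_lu^l$ and $t=80ku$. If $t\le2$, the remainder is at most
\[
2r\sum_{l\ge J}(t/4)^l\le4r(t/4)^J\le rt^J.
\]
If $t>2$, then $0\le G_y\le r$ gives
\[
|G_y(u)-\Pi_y(u)|\le r+2r\sum_{l<J}t^l\le r+2r(t^J-1)\le2rt^J .
\]
\qed

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}
We use a power of the Fej\'er kernel, as in Jackson's construction in approximation theory. Let $T_j$ be the Chebyshev polynomials, put $z=e^{-v}$, and define
\[
H(v)=\frac{z\{1-T_N(z)\}}{N^2(1-z)}=\frac z{N^2}\sum_{a,b=1}^NT_{|a-b|}(z),\qquad
q(v)=\frac{H(v)^{J+2}}{\int_0^\infty H^{J+2}} .
\]
The second form of $H$ is Fej\'er's identity. It shows that $H$ is a polynomial in $z$ of degree $N$ with no constant term. By the three-term recurrence, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. Those of $H$ therefore sum to at most $3^N$.

On $[0,1]$ we have $|T_j|\le1$ and $1-T_j(z)\le j^2(1-z)$. Also $z/(1-z)\le1/v$, $1-z\le v$, and $1+(N-1)^2\le N^2$. It follows that
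\[
\max(0,1-N^2v)\le H(v)\le\min\left(1,\frac2{N^2v}\right).
\]
Consequently
\[
\int H^{J+2}\ge\frac1{N^2(J+3)},\qquad
\int v^JH^{J+2}\le\left(\frac2{N^2}\right)^J\int H^2\le\left(\frac2{N^2}\right)^J\frac4{N^2}.
\]
The moment bound follows from $4(J+3)\le16^J$. For the coefficients, $\sum_j|q_j|\le N^2(J+3)3^D\le D^23^D\le9^D$. \qed

\subsection{Proof of Theorem \ref{the:upper}}\label{app:upper}
Write $\lambda=\sqrt{n\log k/k}$ and $\zeta=\zeta_k(F)$. Recall that $\int_{\mY_k}r\le k$.

\paragraph{The case $n\le k\log k$.}
Here $\lambda\le\log k$. Let $A=3\times10^5$, and choose $c_0\in(0,1)$ with $3(Ac_0^2+c_0)\le\delta/16$. Set
\[
J=\lfloor c_0\lambda\rfloor,\qquad N=\lceil AkJ/n\rceil .
\]
If $J=0$, take $\tta=0$. Its error is at most $k+\zeta$, which suffices because $\lambda<1/c_0$.

Otherwise use \eqref{eq:est1}. We have
\[
J\le D\le3NJ\le3\left(\frac{AkJ^2}{n}+J\right)\le\frac{\delta\log k}{16},
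\]
and hence $54^D\le k^{\delta/4}$. Since $\lambda\ge1$, we also have $n\ge k/\log k\ge(\log k)^2/256\ge JD$. Thus $b\ge1$ and $bJ\ge n/(2D)$.

The $J$th finite difference of $x^{J-l}$ is $J!$ for $l=0$ and zero for $0<l<J$. Together with $J!\ge(J/e)^J$, this gives
\begin{equation}\label{eq:alpha}
\sum_i\alpha_ii^{-l}=I(l=0)\quad(0\le l<J),\qquad
\sum_i|\alpha_i|i^{-J}\le\left(\frac6J\right)^J,\qquad\sum_i|\alpha_i|\le6^J .
\end{equation}
By \eqref{eq:G}, $\E\tta=\int e(y)\,dy$, where
\[
e(y)=\sum_{i=1}^J\alpha_i\int_0^\infty G_y\left(\frac v{ib}\right)q(v)\,dv .
\]
Let $y\in\mY_k$. If $G_y$ is replaced by $\Pi_y$ in this expression, the result is exactly $r(y)$, by \eqref{eq:alpha}. Lemmas~\ref{lem:taylor} and~\ref{lem:window} therefore give
\[
|e(y)-r(y)|\le2r(y)\left(\frac{80k}{b}\cdot\frac{32}{N^2}\cdot\frac6J\right)^J
\le2r(y)\left(\frac{92160\,kJ}{nN}\right)^J\le2r(y)\,3^{-J}.
\]
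For $y\notin\mY_k$ we use $|e(y)-r(y)|\le(6^J+1)r(y)$. The absolute bias is thus at most $2k3^{-J}+2k^\delta\zeta$.

By Theorems~\ref{the:hist} and~\ref{the:var}, each $\hta_{ijb}$ has standard deviation at most $\sqrt{2\theta}$. The absolute values of the coefficients in \eqref{eq:est1} sum to at most $6^J9^D\le54^D\le k^{1/4}$. By the triangle inequality, the standard deviation of $\tta$ is at most
\[
k^{1/4}\sqrt{2(k+\zeta)}\le\sqrt2\,(k^{3/4}+\zeta).
\]
Since $3^{-J}\le3e^{-c_0\lambda}$ and $k^{-1/4}\le e^{-\lambda/4}$, the bound follows.

\paragraph{The case $n>k\log k$.}
Use \eqref{eq:est2}, and let $\E'$ denote expectation given the last $m$ observations. Put $V=\min(W,B)$, and let $a=\E'V/B$ be the acceptance probability. Given which indices are accepted, each accepted value has mean $\E'V^2/\E'V$. Hence
\begin{equation}\label{eq:Psi}
\E'\Psi(y)=\frac{\E'V^2}{\E'V}\,\{1-(1-a)^m\}\le r(y).
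\end{equation}
For the inequality, note that $V/W$ is a non-increasing function of $W$. Chebyshev's association inequality, under the law weighted by $W$, then gives $\E'V^2\le\E'(VW)\le r(y)\E'V$. As $\Psi\ge0$, the complement of $\mY_k$ contributes at most $2\zeta$ to the mean absolute error.

It remains to study $T=\int_{\mY_k}\Psi$. For $y\in\mY_k$, the variables $W_i/\{kf_K(y)\}$ lie in $[0,1]$ and have mean $1/k$. By Chernoff's bounds, the event
\[
\mathcal E_y=\{kf_K(y)\le B(y)\le4kf_K(y)\}
\]
fails with probability at most $\eta=2e^{-m/(8k)}$. On $\mathcal E_y$ we have $V=W$ and $a\ge1/(4k)$. So \eqref{eq:Psi} gives
\[
\E\left|\E'T-\int_{\mY_k}r\right|\le k\left(\eta+e^{-m/(4k)}\right)\le2k\eta .
\]

For the conditional variance, let $N_i$ be the number of accepted indices other than $i$. Deleting $x_i$ alters the mean of the accepted values only if $i$ is accepted, and then by at most $B/(1+N_i)$. Hence $|\Psi-\Psi^{(-i)}|\le W_i\,\E^*(1+N_i)^{-1}$. By K1 and Jensen's inequality,
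\[
(T-T^{(-i)})^2\le\int_{\mY_k}W_i\,\E^*(1+N_i)^{-2}dy .
\]
The variable $W_i$ is independent of $(B,N_i)$, and given $B$ the variable $N_i$ is binomial with parameters $m-1$ and $a$. On $\mathcal E_y$,
\[
\E'(1+N_i)^{-2}\le2\,\E'\frac1{(N_i+1)(N_i+2)}\le\frac2{m(m+1)a^2}\le\frac{32k^2}{m^2}.
\]
By the Efron--Stein inequality, the expected conditional variance of $T$ is at most $32k^2/m+m\eta$. This is at most $Ck^2/m$, because $x^2e^{-x/8}$ is bounded for $x>0$.

Altogether $\E|\tta-\theta|\le2k\eta+Ck/\sqrt m+2\zeta$. Since $m\ge n/3$ and $n/k\ge\lambda$, the bound follows. \qed

\subsection{Proof of Theorem \ref{the:lower}}\label{app:lower}
\paragraph{Separated clusters.}
Let $F=\sum_aw_aF_a$ be a finite mixture of finitely supported distributions, with all $w_a>0$. Let $f_a$ and $r_a$ be the functions $f_K$ and $r$ of $F_a$. Then $r=\sum_aw_af_ar_a/f_K$, and so
\begin{equation}\label{eq:sep}
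0\le\sum_a\theta(F_a)-\theta(F)\le\sum_{a\ne b}\int r_a\min\left(1,\frac{w_bf_b}{w_af_a}\right)dy .
\end{equation}
Translate the $F_a$ so that their mutual distances tend to infinity. In coordinates attached to $F_a$, the measure $r_a\,dy$ is fixed and finite, $f_a>0$ wherever $r_a>0$, and $f_b\to0$ in $L^1$ on bounded sets. By dominated convergence the right side of \eqref{eq:sep} tends to zero.

\paragraph{The parametric term.}
Write $g_v=g(\cdot-v)$. As $g$ is non-uniform, $\iint gg_v(g-g_v)^2\,dy\,dv>0$. Fix $v$ such that the set $\mathcal A=\{y:gg_v(g-g_v)^2>0\}$ has positive measure. For $F_w=(1-w)\delta_0+w\delta_v$ with $0<w<1$,
\[
\theta(F_w)=2-\int\frac{gg_v}{(1-w)g+wg_v}\,dy .
\]
This is strictly concave in $w$. So on some subinterval of $[1/4,3/4]$ we have $|\theta(F_w)-\theta(F_{w'})|\ge c|w-w'|$.

Let $\ell=\lfloor k/4\rfloor$, and form the equal mixture of $\ell$ distant translates of $F_w$. Its atoms have mass at least $1/k$, so it lies in $\mF_k$. Do the same with $F_{w'}$, where $w,w'$ lie in the subinterval and $w'-w=c'/\sqrt n$. The $\chi^2$-divergence between the two mixtures is at most $6c'^2/n$. For small $c'$, the laws of the two samples are then within $1/2$ in total variation. By \eqref{eq:sep}, the two values of $\theta$ differ by at least $cc'\ell/(2\sqrt n)$ once the translates are far enough apart. Le Cam's two-point method gives a lower bound of order $k/\sqrt n$.

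\paragraph{The exponential term.}
Let $\mathcal D_k$ be the class of distributions on $\mathbb N$ whose non-zero masses are at least $1/k$, and let $S$ denote the support size. Theorem~1 of \citet{wu2019} gives an absolute constant $C$ such that, for all $k,n\ge2$ and every integer-valued estimator $\widehat S$,
\begin{equation}\label{eq:wy}
\sup_{\mathcal D_k}\E\left(\frac{\widehat S-S}k\right)^2\ge\exp\left\{-C\max\left(\lambda,\frac nk,1\right)\right\},\qquad\lambda=\sqrt{\frac{n\log k}k}.
\end{equation}
Place the symbol $j$ at the point $(jt,0,\ldots,0)$. This maps $\mathcal D_k$ into $\mF_k$. Applying \eqref{eq:sep} to point masses,
\[
0\le S-\theta\le k^2\sup_{|v|\ge t}\int\min(g,kg_v)\,dy ,
\]
which is at most $1/4$ for large $t$.

Given $\tta$, let $\widehat S$ be the integer in $[0,k]$ nearest to it. Then $|\widehat S-S|\le2|\tta-S|$. If $\widehat S\ne S$, then $|\tta-S|\ge1/2$, and hence $|\tta-S|\le2|\tta-\theta|$. In all cases, therefore,
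\[
|\tta-\theta|\ge\frac{|\widehat S-S|}4\ge\frac k4\left(\frac{\widehat S-S}k\right)^2 .
\]
For $n\le k\log k$ we have $n/k\le\lambda$, and \eqref{eq:wy} gives a lower bound of order $ke^{-C\lambda}$. For $n>k\log k$ we have $\log n\le4\lambda$, so $e^{-2\lambda}\le n^{-1/2}$ and the parametric bound already suffices. This proves \eqref{eq:lower}.

\paragraph{The plug-in.}
Let $\Lambda_0$ be the measure of Theorem~\ref{the:hist} for $F_{1/2}$, so that $\Lambda_0((0,p])=\int\{r(y)-M_y(p)\}\,dy$. For $y\in\mathcal A$, the variable $W$ takes two distinct positive values. Hence
\[
\lim_{p\downarrow0}\frac{r(y)-M_y(p)}p=\frac{-\kappa'(0)}{\E W}>0 .
\]
By Fatou's lemma and monotonicity, $\Lambda_0((0,p])\ge cp$ for all $p\in(0,1]$.

Take the equal mixture of $\ell$ translates of $F_{1/2}$, and let their distances tend to infinity. Apply \eqref{eq:sep} to this mixture and to each of its finitely many empirical distributions. The number $N_1$ of observations in a given cluster is binomial with parameters $n$ and $1/\ell$. By \eqref{eq:bias},
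\[
\nu-\E\hnu\ \longrightarrow\ \ell\,\E\int(1-p)^{N_1}\Lambda_0(dp)=\ell\int\left(1-\frac p\ell\right)^n\Lambda_0(dp).
\]
The last integrand is at least $1/2$ for $p\le\min(1,\ell/n)/2$. The limit is thus at least $c\ell\min(1,\ell/n)/4$, which proves \eqref{eq:lowerplug}. \qed

\subsection{Proof of Theorem \ref{the:gauss}}\label{app:gauss}
Fix $y$ with $r=r(y)<\infty$, and normalize $\E W=1$. The law of $Z$ given $Y=y$ is then the law of $W$ weighted by $W$. Write $\E_y$ and $P_y$ for this law. It suffices to prove \eqref{eq:Z} with $r-\E\hr_n$ in the middle and $\E_y$ on the outside, and then to integrate against $f_K(y)\,dy$.

For the upper bound, Jensen's inequality in $W_2,\ldots,W_n$ gives
\[
\E\hr_n=n\,\E\frac{W_1^2}{\sum_iW_i}\ge\E\frac{nW^2}{W+n}.
\]
Hence $r-\E\hr_n\le\E_y[Z^2/(Z+n)]\le\E_y[Z\min(1,Z/n)]$.

For the lower bound, suppose first that $P_y(Z>4n)>1/2$. Then $r=\E_yZ\ge2n$, while $\E\hr_n\le\E\sum_iW_i=n$. So $r-\E\hr_n\ge\E_yZ/2$, which is enough.

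Now suppose that $P_y(Z\le4n)\ge1/2$. By \eqref{eq:My}, the monotonicity of $M_y$, and $L(s)\ge e^{-s}$,
\[
r-\E\hr_n\ge\{r-\kappa(1/n)\}L(1/n)^n\ge e^{-1}\{r-\kappa(1/n)\}.
\]
Let $Z'$ be an independent copy of $Z$ under $P_y$. By symmetrization,
\[
r-\kappa(1/n)=\frac{\E_y[(Z-Z')e^{-Z'/n}]}{\E_ye^{-Z'/n}}
\ge\E_y\left[(Z-Z')(e^{-Z'/n}-e^{-Z/n})I(Z>Z')\right].
\]
Restricting to $Z>8n$ and $Z'\le4n$ leaves at least $\frac14(e^{-4}-e^{-8})\,\E_y[Z\,I(Z>8n)]$. This proves \eqref{eq:Z}.

In the Gaussian case, $X$ and $Y$ are jointly normal with correlation $\rho=(1+h^2/\sigma^2)^{-1/2}$. Their standardized versions can be written as $\sqrt{(1+\rho)/2}\,\xi_1\pm\sqrt{(1-\rho)/2}\,\xi_2$, with $\xi_1,\xi_2$ independent standard normal. Substitution gives the classical representation \citep{pinsker1964}
\[
Z=(1-\rho^2)^{-1/2}e^{\rho Q},\qquad Q=\frac{\xi_1^2-\xi_2^2}2 .
\]
The variable $Q$ is a product of two independent standard normals. Its density is $\pi^{-1}$ times the modified Bessel function $K_0(|t|)$, which is asymptotic to $e^{-t}/\sqrt{2\pi t}$ as $t\to\infty$.

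The thresholds $Z=n$ and $Z=8n$ both correspond to $t=\rho^{-1}\log n+O(1)$. Therefore $\E[Z\,I(Z>n)]$ and $\E[Z\,I(Z>8n)]$ are both of exact order $n^{1-1/\rho}(\log n)^{-1/2}$. The condition $h<\sqrt3\,\sigma$ means $2\rho>1$, and then $n^{-1}\E[Z^2I(Z\le n)]$ is of that order too. Since $\gamma=1/\rho-1$, the result follows from \eqref{eq:Z}. \qed

\end{document}
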